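# HOW DISCONTINUOUS CAN THE TANGENT BASIS BE IN REDUCED SECANT METHODS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced secant method of Gilbert (1987) imposes Wolfe's conditions on the reduced gradient, and its analysis supposes a smooth tangent basis. We study how far this hypothesis can be relaxed for orthonormal bases when the feasible manifold is compact.

If the manifold is not parallelizable, no basis induced by its values on the manifold secures the usual decrease at every iteration. There is always, however, a basis whose discontinuities are mirror reflections and which, with a suitable restoration operator, secures a decrease over any two consecutive iterations, up to a feasibility term. Global convergence follows when the matrices have bounded condition numbers and the iterates stay away from the boundary of the domain.

For such matrices, freely chosen, any other jump of the basis allows convergence to a nonstationary point. So does a nonremovable conical singularity, unless the manifold has dimension 1, 2, 4 or 8. Finally, with the BFGS matrices and the standard Householder basis, the algorithm can converge to a nonstationary point from an open set of initial data.

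**Key words.** Constrained Optimization, Global Convergence, Null Space Basis, Parallelizable Manifold, Reduced Secant Method, Wolfe's Conditions.

## 1. Introduction

Let $\omega$ be an open set in $\mathbb R^n$, and let $c$ be a map into $\mathbb R^m$ whose Jacobian matrix $A(x)$ is surjective on $\omega$. The problem

$$\min\{f(x): x\in\omega,\ c(x)=0\} \tag{1.1}$$

has $d:=n-m\ge1$ degrees of freedom. Reduced methods use an $n\times d$ matrix $Z(x)$, whose columns are a basis of $\operatorname{Ker}A(x)$, and the reduced gradient $g(x):=Z(x)^T\nabla f(x)$.

In algorithm RSA of Gilbert (1987, 1991), an iteration starts with a transversal step

$$y_k:=x_k-\rho_kA(x_k)^-c(x_k), \tag{1.2}$$

where $A^-$ is a right inverse of $A$. A positive definite matrix $H_k$ then gives the reduced direction $u_k:=-H_kg(y_k)$. A longitudinal search follows a polygonal approximation of the trajectory of $\dot y=Z(y)u_k$ until it finds a step-size $\tau_k$ and a point $x_{k+1}$ such that

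$$\theta(x_{k+1})\le\theta(y_k)+\alpha_1\tau_k\,g(y_k)^Tu_k, \tag{1.3}$$

$$g(x_{k+1})^Tu_k\ge\alpha_2\,g(y_k)^Tu_k. \tag{1.4}$$

Here $0<\alpha_1<\alpha_2<1$, and $\theta:=f+\mu^Tc+p\|c\|$ is the current merit function.

Condition (1.4) serves two purposes. It keeps the BFGS update of $H_k$ positive definite, and it excludes short steps. Let $\varphi_k$ be the angle between $u_k$ and $-g(y_k)$, and set

$$\sigma_k:=\|g(y_k)\|\cos\varphi_k,\qquad \Delta_k:=\theta(y_k)-\theta(x_{k+1}).$$

When $Z$ is Lipschitz continuous, the argument of Wolfe (1969) and Zoutendijk (1970) gives

$$\sigma_k^2\le C\Delta_k. \tag{1.5}$$

This estimate underlies Gilbert's global convergence theorem.

A Lipschitz continuous basis need not exist. Gilbert takes $\omega$ convex but regards this as inessential, and his example is a circle lying in an annulus. The corresponding sphere in $\mathbb R^n$, $n\ge2$, is parallelizable, that is, it has a continuous tangent basis, only for $n=2,4,8$ (Bott and Milnor (1958), Kervaire (1958)). Byrd and Schnabel (1986) brought such obstructions to the attention of optimizers. Even locally, the usual Householder factorization gives a discontinuous basis (Coleman and Sorensen (1984)).

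The known remedies restore continuity locally or relate the bases used at successive iterates; see these two papers and Gill, Murray, Saunders, Stewart and Wright (1985). Riemannian methods use a vector transport for the same purpose (Ring and Wirth (2012), Huang, Gallivan and Absil (2015)). The later analyses of the piecewise search by Gilbert (1997) and Armand and Gilbert (2000) keep a regular basis. We know of no result that says which discontinuities (1.4) can tolerate as it stands.

We examine this question for orthonormal bases and a compact feasible manifold $M$.

1. If $M$ is not parallelizable, (1.5) fails for every basis induced by its values on $M$ (Theorem 3.2).
2. Every $M$ has a *mirror basis*, which jumps across a hypersurface by the reflection in that hypersurface. With a suitable $A^-$, an analogue of (1.5) holds for any two consecutive iterations, and global convergence follows (Proposition 3.3, Theorems 3.4 and 4.1).
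3. Every other jump allows convergence to a nonstationary point (Theorem 5.2).
4. For $d\ge2$, nonremovable conical singularities allow it too, unless $d=2,4,8$ (Theorem 5.4). These exceptions occur: on the unit sphere of $\mathbb R^n$, a basis with only conical singularities can ensure convergence exactly when $n\in\{2,3,4,5,8,9\}$ (Corollary 5.6).

In these negative results the matrices $H_k$ have bounded condition numbers but are otherwise chosen freely. With a smooth basis, all such choices give convergence. Theorem 5.3 shows that failure also occurs with the BFGS matrices. Methods that transport the basis from one iterate to the next are outside our scope.

*Section 2* fixes the setting. *Section 3* concerns one or two longitudinal displacements, and *Section 4* the convergence of the algorithm. *Section 5* treats the discontinuities that are not mirrors.

## 2. Hypotheses and notations

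The set $\omega$ is bounded and open, but need not be convex. The functions $f$ and $c$ are smooth ($C^\infty$) on $\mathbb R^n$. On $\bar\omega$, the matrix $A$ is surjective and $A^-$ is a smooth right inverse. The set $M:=\{x\in\bar\omega:c(x)=0\}$ is nonempty and contained in $\omega$.

Thus $M$ is a compact manifold without boundary, and $\operatorname{dist}(x,M)\le C\|c(x)\|$ on $\omega$. The nearest point projection $\pi$ onto $M$ is smooth near $M$. Norms are Euclidean, and $C$ denotes constants that do not depend on the iteration.

A *basis* assigns to each $x\in\omega$ a matrix $Z(x)$ whose columns are an orthonormal basis of $\operatorname{Ker}A(x)$. (Gilbert writes $Z(x)^-$.) No regularity is assumed. We say that $Z$ is *induced* if, near $M$,

$$\|Z(x)-Z(\pi(x))\|\le C\|c(x)\|. \tag{2.1}$$

Any basis given on $M$ has an induced extension: project $Z(\pi(x))$ onto $\operatorname{Ker}A(x)$ and orthonormalize.

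We say that $A^-$ is *normal* if, near $M$,

$$A(x)^-=A(\pi(x))^T\,[A(x)A(\pi(x))^T]^{-1}.$$

Gluing this formula to the pseudo-inverse by a partition of unity gives such an operator. With it, transversal steps close to $M$ do not change $\pi(x)$.

**The search.** From $y^0=y$, the breakpoints are $y^{l+1}=y^l+h^lZ(y^l)u$, and $\tau$ is the sum of the increments $h^l>0$. The first trial increment is 1.

- If the trial point is outside $\omega$ or violates (1.3), the last increment $h$ is replaced by $J(y^l,h)\in\,]0,h[$.
- If it satisfies (1.3) but not (1.4), it becomes the breakpoint $y^{l+1}$, and the next trial increment is $E(y^{l+1})>0$.
- If it satisfies both, the search stops.

The functions $J$ and $E$ are continuous, and the iterates of $J(y,\cdot)$ tend to zero. The path has length $s_k:=\tau_k\|u_k\|$, so (1.3) reads

$$\Delta_k\ge\alpha_1\sigma_ks_k. \tag{2.2}$$

If $g(y_k)=0$, then $x_{k+1}=y_k$ and we set $\sigma_k=0$.

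**The algorithm.** We run RSA without its stopping test. By RSA *with free matrices* we mean that the BFGS update may be replaced by any choice of symmetric positive definite $H_k$.

Let $\epsilon_k:=\|g(y_k)\|+\|c(x_{k+1})\|$ and $\lambda(x):=-A(x)^{-T}\nabla f(x)$. Gilbert's rules (4.16) and (4.19) adapt $\mu_k$, $p_k$ and a margin $\underline p_k>0$. As $\lambda$ is bounded, they have the following properties, which are all that we use.

- **(R1)** $(\mu_k)$ and $(p_k)$ are bounded independently of the run, and $p_k\ge\|\lambda(x_k)-\mu_k\|+\underline p_k$.
- **(R2)** $\underline p_k=\underline p_0$ as long as $\epsilon_j>\epsilon_0/a_1$ for all $j<k$, where $a_1>1$ is fixed.
- **(R3)** If $\liminf\epsilon_k>0$, then $\mu_k$, $p_k$ and $\underline p_k$ are eventually constant.

The step-size $\rho_k$ is found by Armijo's backtracking from 1. By (R1), the slope of $\theta$ in the transversal direction is at most $-\underline p_k\|c(x_k)\|$, and the Taylor remainder is $O(\rho^2\|c(x_k)\|^2)$. For a fixed margin this has two consequences.

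- **(T1)** If $x_k$ is close enough to $M$, then $\rho_k=1$ and $\|c(y_k)\|\le C\|c(x_k)\|^2$.
- **(T2)** If $(x_k)$ stays in a compact subset of $\omega$, then $\rho_k$ is bounded away from zero and $\|c(x_k)\|\le C(\theta(x_k)-\theta(y_k))$.

Finally, any descent direction $u$ can be written $-Hg$. If $\hat u$ and $\hat g$ are the normalized vectors, take

$$H=\frac{\|u\|}{\|g\|}\Big(I-\hat g\hat g^T+\frac{\hat u\hat u^T}{\cos\varphi}\Big). \tag{2.3}$$

The condition number of this matrix is bounded when $\cos\varphi$ is bounded away from zero. Conversely, $\cos\varphi\ge1/\operatorname{cond}H$ for any positive definite $H$.

## 3. The longitudinal displacement

Gilbert's proof that the search terminates uses the continuity of $Z$. We first check that the conclusion does not need it.

**Proposition 3.1.** *For any basis, the search stops after finitely many trials, unless its breakpoints converge to a point of $\partial\omega$.*

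*Proof.* At a breakpoint, (1.3) holds and $g(y^l)^Tu<\alpha_2g(y)^Tu$. Since $Z(y^l)u\in\operatorname{Ker}A(y^l)$,

$$\theta(y^l+hZ(y^l)u)\le\theta(y^l)+h\alpha_2\,g(y)^Tu+Ch^2\|u\|^2.$$

Hence (1.3) holds for all increments below a threshold independent of $l$. In particular, each piece is found after finitely many reductions.

Suppose that there are infinitely many pieces. As $\theta$ is bounded on $\omega$, (1.3) gives $\sum h^l<\infty$, so $y^l$ converges. If its limit is in $\omega$, then for large $l$ all rejected increments lie in a fixed compact subinterval of $]0,\infty[$. Each $h^l$ equals either $E(y^l)$ or $J(y^l,h)$ for a rejected $h$. By continuity, $h^l$ is bounded away from zero, a contradiction. □

So (1.4) can still be realized. It no longer excludes short steps, however.

**Theorem 3.2.** *Let $Z$ be an induced basis whose restriction to $M$ is discontinuous at $\bar x$. There exist a linear function $f$, points $y_j\to\bar x$ in $M$ and matrices $H_j$ with bounded condition numbers such that, for any fixed $\mu$ and $p$, the search from $y_j$ accepts its first trial for large $j$, and*

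$$\liminf\sigma_j>0,\qquad \Delta_j\to0.$$

*Consequently, there is an induced basis for which every smooth $f$ satisfies an estimate (1.5) on the steps issued from $M$ if and only if $M$ is parallelizable.*

*Proof.* Let $T:=\operatorname{Ker}A(\bar x)$. We regard limits of $Z$ at $\bar x$ as isometries from $\mathbb R^d$ onto $T$. Choose $y_j'\to\bar x$ in $M$ with $Z(y_j')\to Q'\ne Q:=Z(\bar x)$, and a unit vector $v\in T$ with $Q^{-1}v\ne Q'^{-1}v$. Next choose $z_j\to\bar x$ in $M$ such that

$$\frac{z_j-\bar x}{\|z_j-\bar x\|}\to v,\qquad \|y_j'-\bar x\|=o(\|z_j-\bar x\|).$$

Passing to a subsequence, $Z(z_j)\to Q''$. One of the unit vectors $Q''Q^{-1}v$ and $Q''Q'^{-1}v$ differs from $v$. Call it $w$, and set $y_j:=\bar x$ in the first case and $y_j:=y_j'$ in the second.

Since $A(y_j)(z_j-y_j)=O(\|z_j-y_j\|^2)$, we may add to $z_j-y_j$ a vector of that order, normal to $M$ at $z_j$, to obtain $t_j\in\operatorname{Ker}A(y_j)$. Then $\pi(y_j+t_j)=z_j$ and $t_j/\|t_j\|\to v$.

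Set $u_j:=Z(y_j)^Tt_j$ and $f(x):=(w-v)^Tx$. By (2.1),

$$g(y_j)^T\hat u_j\to v^Tw-1<0,\qquad g(y_j+t_j)^T\hat u_j\to1-v^Tw>0.$$

Thus (1.4) holds at $\tau=1$ for large $j$. So does (1.3), because $\theta(y_j+t_j)-\theta(y_j)=g(y_j)^Tu_j+O(\|t_j\|^2)$. Formula (2.3) supplies $H_j$.

Conversely, a parallelizable $M$ has a basis that is smooth near $M$. For steps issued from $M$, (1.4) then gives $\sigma\le Cs$, and (1.5) follows from (2.2). □

The best that can be expected in general is therefore a guarantee over two iterations. We now describe bases that provide one.

Let $b:M\to\mathbb R$ be smooth, with $0$ as a regular value, and let $\Gamma:=b^{-1}(0)$, which may be empty. Write $\nabla b$ for the gradient along $M$, and $\nu:=\nabla b/\|\nabla b\|$ on $\Gamma$. Let $Z_+$ and $Z_-$ be smooth tangent bases on $\{b\ge0\}$ and $\{b\le0\}$ such that

$$Z_-=(I-2\nu\nu^T)Z_+\quad\text{on }\Gamma. \tag{3.1}$$

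A *mirror basis* is an induced basis equal to $Z_+$ on $\{b\ge0\}$ and to $Z_-$ on $\{b<0\}$.

The topological fact behind the next proposition is known: it is the bundle counterpart of the existence of maps with only fold singularities (Eliashberg (1970)). We give a direct proof.

**Proposition 3.3.** *There is a mirror basis on $M$. The hypersurface $\Gamma$ can be placed in any open set that meets every component of $M$.*

*Proof.* We may suppose $M$ connected. If $d=1$, take $\Gamma$ empty. Let $d\ge2$.

The normal bundle of $M$ is trivial, so $M$ is orientable and $TM\oplus\mathbb R^m$ is trivial. A stably trivial bundle whose rank exceeds the dimension of its base is trivial (Kervaire and Milnor (1963), Lemma 3.5). We may thus identify $TM\oplus\mathbb R$ isometrically with $M\times\mathbb R^{d+1}$. Each $b$ having $0$ as a regular value then defines a map

$$G_b:=\frac{(\nabla b,b)}{\|(\nabla b,b)\|}:M\to S^d.$$

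Let $W$ be a compact smooth domain in a coordinate ball inside the given open set. Choose $b$ equal to 1 outside the ball, with $W=\{b\le0\}$ and with nondegenerate critical points in $W$.

The difference $\deg G_b-\deg G_1$ is, up to a fixed sign, the algebraic number of points at which $G_b=-G_1$. These are the critical points of $b$ in $W$, each counted with the sign of its Hessian determinant. By the Poincaré–Hopf theorem, their algebraic number is the Euler characteristic $\chi(W)$.

A ball has characteristic $1$ and a thickened figure eight has characteristic $-1$. A disjoint union of such domains therefore achieves $\deg G_b=0$. By Hopf's degree theorem, $G_b$ is then homotopic to a constant (see Milnor (1965) for both theorems). Hence the bundle orthogonal to $G_b$ has a smooth orthonormal basis $(v_i,\ell_i)\in TM\oplus\mathbb R$, $1\le i\le d$.

Write $G_b=(w,\beta)$, and define the columns of $Z_\pm$ by

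$$Z_{\pm,i}:=v_i\mp\frac{\ell_i}{1\pm\beta}\,w\qquad\text{on }\{\pm b\ge0\}.$$

The relations $v_i^Tw=-\ell_i\beta$ and $\|w\|^2=1-\beta^2$ give $Z_{\pm,i}^TZ_{\pm,j}=v_i^Tv_j+\ell_i\ell_j$, so these columns are orthonormal. On $\Gamma$ we have $w=\nu$, $v_i\perp\nu$ and $Z_{\pm,i}=v_i\mp\ell_i\nu$, which is (3.1). □

Crossing a mirror may make (1.4) true after a very short step. But this can happen in only one of the two directions of crossing.

**Theorem 3.4.** *Let $Z$ be a mirror basis and let $A^-$ be normal. Any two consecutive iterations satisfying (1.3) and (1.4) obey*

$$\min(\sigma_k,\sigma_{k+1})^2\le C\big(\Delta_k+\Delta_{k+1}+\|c(y_k)\|^2\big), \tag{3.2}$$

*where $C$ depends neither on the matrices nor on the number of breakpoints.*

*Proof.* Set $\sigma:=\min(\sigma_k,\sigma_{k+1})$, which we may suppose positive, and $\eta:=s_k+s_{k+1}+\|c(y_k)\|$. We first prove

$$\sigma\le C\eta. \tag{3.3}$$

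Since $\sigma$ is bounded, we may take $\eta$ small. All points of the two paths are then within $C\eta$ of one another and satisfy $\|c\|\le C\eta$. The *side* of such a point $x$ is determined by whether $b(\pi(x))\ge0$ or $b(\pi(x))<0$. As $A^-$ is normal, $x_{k+1}$ and $y_{k+1}$ are on the same side.

Suppose that one of the paths ends on the side where it started. By (2.1) and the smoothness of $Z_\pm$, the reduced gradients at its ends differ by $O(\eta)$. Then (1.4) gives (3.3).

Otherwise the two paths change side in opposite directions, and there is $\bar x\in\Gamma$ within $C\eta$ of both. Let $\nu$ now be the unit normal to $\Gamma$ in the tangent space at $\bar x$, oriented so that $\nabla f(\bar x)^T\nu\ge0$.

Consider the path that ends on the side toward which $\nu$ points. Let $y$ and $x$ be its first and last points, and $\hat u$ its normalized reduced direction. Let $v:=Z_\pm(\bar x)\hat u$, with the sign of the starting side.

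Some piece of this path begins on the starting side and ends on the other. Its direction is $v+O(\eta)$. The mean value theorem for $b\circ\pi$ on this piece gives

$$\nu^Tv\ge-C\eta.$$

By (2.1) and (3.1), $Z(y)\hat u=v+O(\eta)$ and $Z(x)\hat u=v-2(\nu^Tv)\nu+O(\eta)$. Condition (1.4) now yields

$$(1-\alpha_2)\sigma\le(g(x)-g(y))^T\hat u=-2(\nu^Tv)\,\nabla f(\bar x)^T\nu+O(\eta)\le C\eta.$$

This proves (3.3). Multiplying it by $\sigma$ and using (2.2), we get

$$\sigma^2\le C(\Delta_k+\Delta_{k+1})+C\sigma\|c(y_k)\|.$$

The last term is at most $\sigma^2/2+C^2\|c(y_k)\|^2/2$, whence (3.2). □

## 4. The algorithm

Call the pair $(A^-,Z)$ *safe* if, for every smooth $f$, we have $\liminf\epsilon_k=0$ on every infinite run of RSA with free matrices such that $(x_k)$ stays in a compact subset of $\omega$ and $(\operatorname{cond}H_k)$ is bounded.

**Theorem 4.1.** *Let $Z$ be a mirror basis and let $A^-$ be normal. Consider an infinite run of RSA, with BFGS or free matrices, such that $(x_k)$ stays in a compact subset of $\omega$. Then either $\liminf\epsilon_k=0$, or $g(y_k)\neq0$ from some index $k_0$ on and*

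$$\sum_{k\ge k_0}\min(\cos\varphi_k,\cos\varphi_{k+1})^2<\infty. \tag{4.1}$$

*In particular, $(A^-,Z)$ is safe. Every constraint satisfying the hypotheses of Section 2 thus has a safe pair.*

*Proof.* Suppose that $\liminf\epsilon_k>0$. By (R3), the merit function is eventually fixed. It is bounded below and decreases at each step, so (T2) gives

$$\sum\Delta_k<\infty,\qquad \sum\|c(x_k)\|<\infty,\qquad \liminf\|g(y_k)\|>0. \tag{4.2}$$

This much holds for any basis. By (1.2), $\|c(y_k)\|\le C\|c(x_k)\|$. Summing (3.2), we find that $\min(\sigma_k,\sigma_{k+1})^2$ is summable. The last part of (4.2) then gives (4.1). □

*Remarks.* Gilbert's Theorem 4.3 assumes that the BFGS matrices and their inverses are bounded. By the secant equation, this already implies $\|g(x_{k+1})-g(y_k)\|\le Cs_k$. That assumption thus excludes in advance the short steps caused by a discontinuity, which is why we work with condition numbers and angles.

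The extension described after (2.1) is smooth near every point of $M\setminus\Gamma$. The local analysis of the method is therefore unchanged at solutions that do not lie on $\Gamma$.

## 5. The other discontinuities

We say that $Z$ *jams at* $\bar x\in M$ if, for any $A^-$ and any parameters of the algorithm, there exist a linear $f$ and a run of RSA with free matrices such that:

- $(\operatorname{cond}H_k)$ is bounded;
- every search accepts its first trial;
- $x_k\to\bar x$, and $\bar x$ is not stationary for (1.1).

A basis that jams belongs to no safe pair.

Let $T:=\operatorname{Ker}A(\bar x)$ and $0\ne\xi\in T$. We say that $Z$ has the *limit $Q$ along $\xi$* if $Z(x)\to Q$ whenever $x\to\bar x$ in $\mathbb R^n$ with $(x-\bar x)/\|x-\bar x\|\to\xi/\|\xi\|$.

The following zigzag resembles that of the gradient method on a nonsmooth function (see Asl and Overton (2020)), although here $f$ is linear and $c$ is smooth.

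**Lemma 5.1.** *Suppose that $Z$ has limits $Q$ along $\xi$ and $Q'$ along $\xi'$, and set $R:=Q'Q^{-1}$. Let $0<q<1$, $t:=\xi'-\xi$ and $t':=q\xi-\xi'$. If some $e\in T$ satisfies*

$$e^Tt>0>e^TRt,\qquad e^Tt'>0>e^TR^{-1}t', \tag{5.1}$$

*then $Z$ jams at $\bar x$.*

*Proof.* Take $f(x):=-e^Tx$, and let $P$ be the orthogonal projection onto $T$. For small $h>0$, set

$$\xi_{2j}:=hq^j\xi,\qquad \xi_{2j+1}:=hq^j\xi',\qquad h_k:=hq^{k/2},\qquad x_0:=\bar x+\xi_0.$$

We construct the run so that $\|x_k-\bar x-\xi_k\|\le h_k^{3/2}$. Along such a run $\epsilon_k=\|e\|+O(h)$, so the margin stays fixed by (R2).

Suppose that the bound holds at $k$. Then $c(x_k)=O(h_k^{3/2})$, and (T1) gives

$$y_k=\bar x+\xi_k+O(h_k^{3/2}),\qquad c(y_k)=O(h_k^3).$$

Let $t_k$ be the vector of $\operatorname{Ker}A(y_k)$ for which $x_{k+1}:=y_k+t_k$ satisfies $P(x_{k+1}-\bar x)=\xi_{k+1}$. Then $t_k=\xi_{k+1}-\xi_k+O(h_k^{3/2})$ and $c(x_{k+1})=O(h_k^2)$. Expanding $c$ at $\bar x$ shows that the normal component of $x_{k+1}-\bar x$ is $O(h_k^2)$. For small $h$, this gives the bound at $k+1$.

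Set $u_k:=Z(y_k)^Tt_k$. As $h\to0$, the directions of $t_k$ and $Z(x_{k+1})u_k$ tend, uniformly in $k$, to those of $t$ and $Rt$ for even $k$, and to those of $t'$ and $R^{-1}t'$ for odd $k$. By (5.1), $\cos\varphi_k$ is bounded away from zero and (1.4) holds at $\tau=1$. Taylor's formula gives (1.3), and (2.3) supplies the matrices. □

We say that $Z$ has a *jump* at $\bar x$ if, for some unit $\nu\in T$, it has one limit $Q_+$ along all $\xi$ with $\nu^T\xi>0$ and a different limit $Q_-$ along all $\xi$ with $\nu^T\xi<0$.

**Theorem 5.2.** *If $Z$ has a jump at $\bar x$ and $Q_-\ne(I-2\nu\nu^T)Q_+$, then $Z$ jams at $\bar x$.*

*Proof.* The isometry $R:=Q_-Q_+^{-1}$ of $T$ is neither the identity nor the reflection in $\nu^\perp$. So there is a unit $w\perp\nu$ with $Rw\ne w$. Let $w_1$ and $w_2$ be the components of $Rw$ and $R^{-1}w$ orthogonal to $w$. They have equal norms.

We find $e,t,t'$ satisfying (5.1) and $\nu^Tt\le0\le\nu^Tt'$. Below, $\zeta>0$ is small.

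- If $Rw=-w$, take $e=t=t'=w$.
- If $w_1+w_2\ne0$, take $t=t'=w$ and $e=\zeta w-(w_1+w_2)$. This works because $(w_1+w_2)^Tw_i=\|w_1+w_2\|^2/2>0$.
- Otherwise $Rw+R^{-1}w=2(w^TRw)w$, and $R$ rotates the plane of $w$ and $Rw$ by an angle $\psi\in\,]0,\pi[$. Write $Rw=\cos\psi\,w+\sin\psi\,w'$. Changing the signs of both $w$ and $w'$ if needed, we have $\nu^Tw'\le0$. Take $e=w$, $t=\zeta w+w'$ and $t'=\zeta w-w'$. Then $e^TRt=e^TR^{-1}t'=\zeta\cos\psi-\sin\psi<0$.

The inequalities (5.1) are strict and positively homogeneous in $t$ and in $t'$. After perturbing and rescaling, we may suppose that $\nu^Tt=-3/2$ and $\nu^Tt'=3/4$. Set $q:=1/4$, $\xi:=-\frac43(t+t')$ and $\xi':=\xi+t$. Then $\nu^T\xi=1$, $\nu^T\xi'=-1/2$ and $q\xi-\xi'=t'$, so Lemma 5.1 applies. □

Consider the standard Householder basis for $m=1$. Let $N:=\nabla c/\|\nabla c\|$, let $e_i$ be the coordinate vectors, and let $\varsigma$ be the sign of the first component $N_{(1)}$, with $\varsigma=1$ at zero. The columns of this basis are

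$$e_i-\frac{N_{(i)}}{1+|N_{(1)}|}\,(N+\varsigma e_1),\qquad 2\le i\le n. \tag{5.2}$$

Where $N_{(1)}$ changes sign, they jump by the reflection $I-2e_1e_1^T$.

On the unit sphere, $e_1$ is normal to the equator, so (5.2) is a mirror basis. On an ellipsoid $x^TBx=1$, the normal to $\{N_{(1)}=0\}$ in $M$ is the tangential part of $Be_1$. It is parallel to $e_1$ only where $Be_1\in\operatorname{span}(e_1,N)$. Hence, for $n\ge3$, *the Householder basis jams on every ellipsoid of which $e_1$ is not an axis.*

The failure of this basis does not require freely chosen matrices. In the next example the BFGS update shrinks the steps much as it does on the absolute value function (Lewis and Overton (2013)).

**Theorem 5.3.** *Let $n=3$, $m=1$ and $0\in\omega$, and suppose that near the origin*

$$f(x)=-x_{(1)},\qquad c(x)=x_{(3)}+x_{(1)}x_{(2)}^3.$$

*Use the basis (5.2), the pseudo-inverse for $A^-$, and $E\equiv1/2$. There is a nonempty open set of pairs $(x_0,H_0)$ from which algorithm RSA, with its BFGS update, converges to a feasible nonstationary point. Along these runs, $(H_k)$ is bounded and $\cos\varphi_k\ge2/3$.*

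*Proof.* Near the origin, $\varsigma$ is the sign of $x_{(2)}$ and

$$Z(x)=[\,e_2\ \ {-\varsigma e_1}\,]+O(x_{(2)}^2),\qquad g(x)=(0,\varsigma)^T+O(x_{(2)}^2). \tag{5.3}$$

A transversal step changes $x_{(2)}$ by $O(x_{(2)}^2)$, so it preserves $\varsigma$. Let $\varsigma_k$ be the sign at $y_k$, let $D_k:=|y_{k(2)}|$, and write the second column of $H_k$ as $h_k(1,\kappa_k)^T$.

For small $h>0$, take $\|x_0\|<h/2$ and $H_0$ in a small neighborhood of $\begin{pmatrix}1&h\\h&h\end{pmatrix}$. We prove by induction that

$$\|x_k\|\le\sqrt h,\quad \|H_k\|\le2,\quad |\kappa_k-1|\le\tfrac1{20},\quad 0<h_k\le2h,\quad |c(x_k)|\le h_k,\quad D_k\le\tfrac94h_k. \tag{5.4}$$

The constants below do not depend on $h$. While (5.4) holds, $\epsilon_k=1+O(h)$, so (R2) and (T1) apply.

*The search.* By (5.3), $u_k=-\varsigma_kh_k(1,\kappa_k)^T+O(h_k^2)$. For $\tau\le5/2$, a piece that starts on the side of $y_k$ has velocity

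$$h_k(\kappa_ke_1-\varsigma_ke_2)+O(h_k^2).$$

At a trial point $x$ reached by such pieces, $\theta$ has changed by $-\tau\kappa_kh_k+O(h_k^2)$, so (1.3) holds. Moreover,

$$g(x)^Tu_k=-\varsigma(x)\varsigma_k\kappa_kh_k+O(h_k^2),$$

so (1.4) holds exactly when the sign has changed. The search therefore stops at the first trial point on the other side. As $D_k\le9h_k/4$, we have $\tau_k\in\{1,\frac32,2,\frac52\}$.

The overshoot is bounded by the last piece. Thus $D_{k+1}\le h_k+O(h_k^2)$ if $\tau_k=1$, and $D_{k+1}\le h_k/2+O(h_k^2)$ otherwise. Also $c(x_{k+1})=O(h_k^2)$.

*The update.* The secant pair is $\delta=\tau_ku_k$ and $\gamma=g(x_{k+1})-g(y_k)=(0,-2\varsigma_k)^T+O(h_k^2)$. Both $\delta$ and $H_k\gamma$ are $O(h_k)$, while $\gamma^T\delta\ge h_k$. Hence

$$H_{k+1}=H_k-\frac{\delta\gamma^TH_k+H_k\gamma\delta^T}{\gamma^T\delta}+\Big(1+\frac{\gamma^TH_k\gamma}{\gamma^T\delta}\Big)\frac{\delta\delta^T}{\gamma^T\delta}=H_k+O(h_k).$$

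The equation $H_{k+1}\gamma=\delta$ gives

$$h_{k+1}=\tfrac12\tau_kh_k+O(h_k^2),\qquad \kappa_{k+1}=\kappa_k+O(h_k).$$

*The induction.* We obtain $D_{k+1}/h_{k+1}\le2+O(h)$. If $\tau_k>1$, this ratio is at most $2/3+O(h)$, which forces $\tau_{k+1}=1$. Consequently $\tau_k\tau_{k+1}\le5/2$. For small $h$ it follows that

$$h_{k+1}\le\tfrac43h_k,\qquad h_{k+2}\le\tfrac23h_k.$$

All partial sums of $\sum h_k$ are thus at most $7h_0$. The accumulated changes of $x_k$, $H_k$ and $\kappa_k$ are $O(h)$, which completes the proof of (5.4).

The iterates converge to a feasible point, and $\|g(y_k)\|\to1$. Finally, $\cos\varphi_k=\kappa_k/\sqrt{1+\kappa_k^2}+O(h)\ge2/3$. □

By Theorem 4.1, no such run exists with a mirror basis and a normal $A^-$.

One might prefer to concentrate the discontinuity at a few points. We call $\bar x$ a *conical point* if $Z$ has a limit $Q(a)$ along every unit $a\in T$, with $Q$ smooth. It is *removable* if $Q$ is constant. A *conical basis* is continuous on $M$ except at finitely many conical points.

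**Theorem 5.4.** *Let $d\ge2$, and let $\bar x$ be a nonremovable conical point at which $Z$ does not jam. Then $d\in\{2,4,8\}$, and the maps $a\mapsto Q(a)u$, $\|u\|=1$, have positive degree.*

*Consequently, if $M$ is connected and not parallelizable, every conical basis jams somewhere, unless $d\in\{2,4,8\}$ and $\chi(M)>0$.*

*Proof.* For a unit $a\in T$ and $w\perp a$, let $\Omega_w:=Q'(a)[w]\,Q(a)^{-1}$. This is a skew-symmetric operator on $T$, linear in $w$. We claim that, for $w\neq0$ and $t\in w+\mathbb Ra$, no $e\in T$ satisfies

$$e^Tt=0,\qquad e^Ta\le0,\qquad e^T\Omega_wt<0. \tag{5.5}$$

Suppose that one does. Perturbing it in $t^\perp$, we may assume that $e^Ta<0$. Take $\xi:=a$ and $\xi':=a+\eta t$, so that $R=I+\eta\Omega_w+O(\eta^2)$. Fix $\eta>0$ so small that $e^TRt<0$ and $e^TR^{-1}(-t)<0$. For $q<1$ close to 1, the vector $t'=-\eta t-(1-q)a$ satisfies $e^Tt'>0>e^TR^{-1}t'$. Adding a small positive multiple of $t$ to $e$ now gives (5.1), and $Z$ jams. This proves the claim.

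Apply the claim with $t=w$ and $t=w+a$, and with $e$ orthogonal to $a$ and $w$. It shows that $\Omega_w$ preserves the plane of $a$ and $w$. By skew-symmetry,

$$\Omega_wa=jw,\qquad \Omega_ww=-j\|w\|^2a \tag{5.6}$$

for some scalar $j$. Since $w\mapsto\Omega_wa$ is linear, $j$ depends only on $a$. The claim with $t=w$ and $e=-a$ gives $j\ge0$.

If $d=2$, then $j$ is the angular velocity of the columns of $Q(a)$ as $a$ runs around the circle. It is not identically zero, so the degree is positive.

Now let $d\ge3$. Set $\kappa:=1-j$ and $F(a):=Q(a)^{-1}a$. By (5.6),

$$Q(a)F'(a)[w]=\kappa w. \tag{5.7}$$

Let $w,w'$ be orthonormal and orthogonal to $a$. Differentiating (5.7) in local coordinates and equating mixed derivatives, we get

$$\kappa\,(\Omega_{w'}w-\Omega_ww')=\kappa'[w']\,w-\kappa'[w]\,w'.$$

Polarizing the second identity of (5.6) gives $\Omega_{w'}w=-\Omega_ww'$. By skew-symmetry, this vector is orthogonal to both $w$ and $w'$. The two sides above are therefore orthogonal, and both vanish. So $\kappa$ is constant and $\kappa\,\Omega_ww'=0$.

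Suppose that $\kappa\ne0$. Then $\Omega_w=j(wa^T-aw^T)$. By (5.7), $F$ multiplies lengths by $|\kappa|$ between two unit spheres of dimension at least 2. Comparing their curvatures gives $|\kappa|=1$.

If $\kappa=1$, then $Q$ is constant, which is excluded. If $\kappa=-1$, then $Q$ solves the same differential equation as $I-2aa^T$, so $Q(a)=(I-2aa^T)Q_0$. Take orthonormal $a,a'$, and set $\xi=a$, $\xi'=a'/2$, $q=1/4$ and $e=-(a+a')$. Then $R=-I$ on the plane of $a$ and $a'$, while $e^Tt=1/2$ and $e^Tt'=1/4$. Thus (5.1) holds and $Z$ jams, which is also excluded.

Hence $\kappa=0$, and $F$ is a constant unit vector $u$. The identity $Q(a)u=a$ shows that the degree is 1, and the degree does not depend on the unit vector chosen. The identity also shows that $Q(a)$ carries a fixed basis of $u^\perp$ to a basis of $a^\perp$. So $S^{d-1}$ is parallelizable, and $d$ is 4 or 8.

For the last assertion, suppose that a conical basis jams nowhere. If all its conical points were removable, redefining it there would parallelize $M$. So one of them is not removable, and $d\in\{2,4,8\}$. By the Poincaré–Hopf theorem, $\chi(M)$ is the sum of the degrees, which is positive. □

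The three exceptional dimensions do occur. In the remainder of this section, $c(x)=(\|x\|^2-1)/2$ on an annulus around the unit sphere, and $A(x)^-=x/\|x\|^2$, which is normal. For $n=2$ this is the constraint of Gilbert's example.

For $d=2,4,8$, identify $\mathbb R^d$ with the complex numbers, the quaternions or the octonions. At $x=(\cos\psi,\sin\psi\,a)$, where $0<\psi<\pi$ and $\|a\|=1$, define

$$Z(x)u:=(\operatorname{Re}u)\,(-\sin\psi,\ \cos\psi\,a)+(0,\ a\operatorname{Im}u). \tag{5.8}$$

Choose any bases at the two poles, and set $Z(x):=Z(x/\|x\|)$. Since multiplication by $a$ is an isometry, this is a conical basis.

**Proposition 5.5.** *With the basis (5.8), the pair $(A^-,Z)$ is safe.*

*Proof.* Consider a run as in the definition of safety, and suppose that $\liminf\epsilon_k>0$. By (4.2), $\sigma_k\ge\sigma_*>0$ for large $k$, and (2.2) gives $\sum s_k<\infty$. The whole path therefore converges to some $\bar x\in M$. By (1.4), $Z$ is not continuous there, so $\bar x$ is a pole. By symmetry we take $\bar x=(1,0)$.

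Let $-e\in\mathbb R^d$ be the tangential part of $\nabla f(\bar x)$. For $x=(x^0,x')$ near $\bar x$, put $z:=x'/x^0$. Transversal steps leave $z$ unchanged. Since (1.4) fails at the breakpoints, every late piece starts with a slope of $f$ at most $-\alpha_2\sigma_*$ per unit length. Hence $e^Tz$ increases strictly along these pieces. Its limit is zero, so $e^Tz<0$ on all of them. In particular, $a:=z/\|z\|$ is defined there.

Fix a late iteration, and let $a_k$ be the value of $a$ at $y_k$. Write $\hat u_k=-(\cos\beta+\iota\sin\beta)$, with $\iota$ an imaginary unit and $0\le\beta\le\pi$. Since $(a_k\iota)\iota=-a_k$, right multiplication by $\iota$ is a quarter turn of the plane $\Pi:=\operatorname{span}(a_k,a_k\iota)$. We use it to orient $\Pi$. By (5.8), $z$ stays in $\Pi$ during the search, and its argument does not increase.

Let $e_\Pi$ be the projection of $e$ onto $\Pi$. The angle from $e_\Pi$ to $-a$ stays in $]-\pi/2,\pi/2[$, and goes from a value $\vartheta$ to a value $\vartheta'\le\vartheta$. By (5.8), as $k\to\infty$,

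$$-g(y_k)^T\hat u_k=\|e_\Pi\|\cos(\vartheta+\beta)+o(1),\qquad -g(x_{k+1})^T\hat u_k=\|e_\Pi\|\cos(\vartheta'+\beta)+o(1).$$

The first quantity is at least $\sigma_*$, so $\vartheta+\beta<\pi/2$. Therefore $\sin r\le\sin(r+\beta)$ for $r\in[\vartheta',\vartheta]$. Integration gives

$$\cos\vartheta'-\cos\vartheta\le\cos(\vartheta'+\beta)-\cos(\vartheta+\beta).$$

Multiplying by $\|e_\Pi\|$ and using (1.4), we obtain

$$e^Ta_{k+1}\ge e^Ta_k+(1-\alpha_2)\sigma_*+o(1).$$

This is impossible, since $(e^Ta_k)$ is bounded. □

**Corollary 5.6.** *On the unit sphere of $\mathbb R^n$, $n\ge2$:*

*(i) an induced basis that ensures (1.5), in the sense of Theorem 3.2, exists if and only if $n\in\{2,4,8\}$;*

*(ii) a safe pair with a conical basis exists if and only if $n\in\{2,3,4,5,8,9\}$;*

*(iii) the Householder basis gives a safe pair for every $n$.*

*Proof.* Part (i) follows from Theorem 3.2 and the list of parallelizable spheres. In (ii), necessity follows from Theorem 5.4. Sufficiency follows from Theorem 4.1 with $\Gamma$ empty when $n=2,4,8$, and from Proposition 5.5 when $n=3,5,9$. Part (iii) is Theorem 4.1 applied to (5.2). □

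## 6. Conclusion

On a compact feasible manifold, the global convergence of a reduced method based on Wolfe's conditions does not require a continuous tangent basis. A mirror basis always exists and, with a normal restoration operator, gives a decrease estimate over two iterations. On a manifold that is not parallelizable, no induced basis gives the estimate over one.

There is little freedom in the choice of the discontinuity. For orthonormal bases, every jump other than the mirror reflection can stop the progress of the method. For $d\ge2$, so can every nonremovable conical point outside dimensions 2, 4 and 8. The Householder sign switch is harmless on a sphere but not on a tilted ellipsoid, and the BFGS update does not always protect against it.

Three questions remain. We have not classified discontinuities that are neither jumps nor conical points. We do not know whether the BFGS matrices fail for every basis that jams. Finally, Proposition 3.3 is an existence result, and an inexpensive way of computing a mirror basis for general constraints has yet to be found.

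## References

P. Armand, J.Ch. Gilbert (2000). A piecewise line-search technique for maintaining the positive definiteness of the matrices in the SQP method. Computational Optimization and Applications 16, 121-158.

A. Asl, M.L. Overton (2020). Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. Optimization Methods and Software 35, 223-242.

R. Bott, J. Milnor (1958). On the parallelizability of the spheres. Bulletin of the American Mathematical Society 64, 87-89.

R.H. Byrd, R.B. Schnabel (1986). Continuity of the null space basis and constrained optimization. Mathematical Programming 35, 32-41.

T.F. Coleman, D.C. Sorensen (1984). A note on the computation of an orthonormal basis for the null space of a matrix. Mathematical Programming 29, 234-242.

Y. Eliashberg (1970). On singularities of folding type. Mathematics of the USSR-Izvestiya 4, 1119-1134.

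J.Ch. Gilbert (1987). Maintaining the positive definiteness of the matrices in reduced secant methods for equality constrained optimization. IIASA Working Paper WP-87-123. (Statement and formula numbers refer to this version.)

J.Ch. Gilbert (1991). Same title. Mathematical Programming 50, 1-28.

J.Ch. Gilbert (1997). On the realization of the Wolfe conditions in reduced quasi-Newton methods for equality constrained optimization. SIAM Journal on Optimization 7, 780-813.

P.E. Gill, W. Murray, M.A. Saunders, G.W. Stewart, M.H. Wright (1985). Properties of a representation of a basis for the null space. Mathematical Programming 33, 172-186.

W. Huang, K.A. Gallivan, P.-A. Absil (2015). A Broyden class of quasi-Newton methods for Riemannian optimization. SIAM Journal on Optimization 25, 1660-1685.

M.A. Kervaire (1958). Non-parallelizability of the n-sphere for n > 7. Proceedings of the National Academy of Sciences 44, 280-283.

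M.A. Kervaire, J. Milnor (1963). Groups of homotopy spheres: I. Annals of Mathematics 77, 504-537.

A.S. Lewis, M.L. Overton (2013). Nonsmooth optimization via quasi-Newton methods. Mathematical Programming 141, 135-163.

J. Milnor (1965). *Topology from the Differentiable Viewpoint.* University Press of Virginia.

W. Ring, B. Wirth (2012). Optimization methods on Riemannian manifolds and their application to shape space. SIAM Journal on Optimization 22, 596-627.

P. Wolfe (1969). Convergence conditions for ascent methods. SIAM Review 11, 226-235.

G. Zoutendijk (1970). Nonlinear programming, computational methods. Integer and Nonlinear Programming, 37-86. J. Abadie (ed.). North-Holland.
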